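# Online Energy Storage Management from a Charged Start

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kim, Liaghat, Qin and Saberi proved that energy storage management on an $n$-node network with public storage units has competitive ratio $\Omega(n)$ when both supplies and demands arrive online. Their storage units start empty. We ask what happens when they start charged, and find that the ratio drops exponentially. We work in the lossless network flow model with uniform utilities and known line capacities. For any directed network whose $k$ storage units have equal size, start full and do not decay, we give a deterministic $O(\log k)$-competitive algorithm. The ratio does not depend on the horizon, the line capacities or the number of other nodes. Making the storage units $O(\varepsilon^{-1}\log k)$ times larger, with no change to the lines, improves it to $1+\varepsilon$. For unequal sizes, $k$ is replaced by the total storage capacity divided by the smallest one. We also give extensions to concave utilities, convex power-law costs, partial charge and decay, and complement them with lower bounds.

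**Keywords and phrases** Online Algorithms, Competitive Analysis, Energy Storage, Network Flows, Bounded Buffers

## 1 Introduction

The operator of a network of batteries must position energy before knowing where it will be needed. It must also leave room for renewable supply before knowing where that will appear. Since lines have limited capacity, a mistake of either kind may be impossible to correct in time.

Kim, Liaghat, Qin and Saberi [9] formalized this task as the *Online Energy Storage Management Problem (OESMP)*. In its public storage setting, energy may pass through any number of storage units on its way to a demand. They showed that online demands force a competitive ratio of $\Omega(n)$ in this setting [9, Theorem 3]. Their poly-logarithmic algorithms for public storage therefore assume that all demands are known in advance.

The hard instance is a star with empty storage units at its leaves. One unit of energy appears at the center, and an unknown leaf then asks for it. This instance uses the initial state in an essential way, and an operating grid need not be in that state. We therefore ask: *are online demands still hard when the storage units start charged?*

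An initial charge clearly defeats the star. It is less clear that it helps over a long horizon, because the adversary can drain the storage units and continue indefinitely. Indeed, if line capacities may change without notice, the ratio remains linear from a full start. We show that on a known network without decay, an initial charge gives a logarithmic guarantee for every horizon.

### Other Related Work

The closest results concern routing with bounded buffers. Balancing algorithms, which move flow from fuller buffers to emptier ones, were analyzed by Awerbuch and Leighton [5] and, for adversarial networks, by Awerbuch et al. [3]. Awerbuch, Brinkmann and Scheideler [4] obtained throughput within $1+\varepsilon$ of the optimum for anycast traffic. Their buffers are enlarged by a factor proportional to the optimum's path length divided by $\varepsilon$. Without augmentation, Bunn and Ostrovsky [6] showed that the optimal ratio for end-to-end routing over adversarially scheduled links is $\Theta(n)$. These algorithms are local and do not need to know the future network. Ours is centralized and does.

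On fixed networks, poly-logarithmic ratios are known for packet routing on lines, rooted trees and directed grids [1, 7]. The algorithms of [7, 9] use online path packing [2] in a time-expanded graph, which requires destinations to be known when the flow is admitted. Feng, Niazadeh and Saberi [8] allow adversarial replenishment and demand, but inventory does not move between resources. For storage networks with stochastic inputs, Qin et al. [12] proved additive bounds on the average cost. We know of no earlier sublinear ratio for OESMP on general networks with online demands and an unrestricted horizon.

### Our Contributions

Suppose the network has $k$ storage units, with capacities $L_r$. Our bounds involve the parameter

$$\Lambda=\max_{(r_1,\dots,r_k)}\ \sum_{i=1}^k\frac{L_{r_i}}{L_{r_1}+\dots+L_{r_i}}\ \le\ \min\Big\{k,\ 1+\ln\frac{\sum_rL_r}{\min_rL_r}\Big\},$$

where the maximum is over all orderings of the units. For equal sizes, $\Lambda$ is the harmonic number $H_k\le 1+\ln k$.

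Throughout, storage is public, supplies and demands are both online, and lines and charging are lossless. Line capacities may vary over time but are known in advance, except in Theorem 6(b). Competitive ratios have no additive constant unless one is stated.

Our main result is for storage units that start full (Section 3).

▶ **Theorem 1.** *For OESMP with uniform utilities and storage units that start full and do not decay, there is a deterministic online algorithm with competitive ratio $2+4\Lambda$.*

The instance of [9] has equal storage units and no decay. Within that class, changing only the initial state thus takes the ratio from $\Omega(n)$ to $O(\log n)$. The same algorithm gives a resource augmentation result, with $\Lambda$ in the place of the path length in [4].

▶ **Theorem 2.** *In the setting of Theorem 1, let $\varepsilon>0$ and give the online algorithm initially full storage units of capacity $(1+2\Lambda/\varepsilon)L_r$. Then it can be $(1+\varepsilon)$-competitive against the optimum with capacities $L_r$ and the same lines.*

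The algorithm divides each storage unit into two parts. One part follows the balancing rule of [3, 4, 5]. The other follows a plan for the remaining horizon that is recomputed at every step, as in model predictive control [13]. The planned part would pay for the storage terms of a dual solution if the plan never changed. The key lemma shows that the balancing part damps these changes: injecting or withdrawing one unit of energy revises the current prices by $O(\Lambda)$ in capacity-weighted $\ell_1$ norm.

We next allow the full objective of [9]. Marginal utilities lie in $[w_{\min},w_{\max}]$, and $\Delta_w=w_{\max}/w_{\min}$.

▶ **Theorem 3.** *For OESMP with storage units that start full and do not decay, concave utilities, and supplies that are renewable or have cost $\alpha z^{\rho_s}$ with $\rho_s\ge\rho>1$, there is a deterministic online algorithm with competitive ratio*

$$\frac{\rho}{\rho-1}\,(2+4\Lambda)\,(3+2\log_2\Delta_w).$$

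*If all supplies are renewable, the first factor is replaced by $1$.*

In Section 4, unit $r$ starts with charge $y_r^0$ and has decay factor $\gamma_r$. For horizon $T$, let

$$\xi=\min_r\ \gamma_r^T\,y_r^0/L_r .$$

Every unit would still be at least this full at the end if it were left alone.

▶ **Theorem 4.** *If $\xi>0$, the ratios of Theorems 1 and 3, divided by $\xi$, are achievable with partial charge and decay. Conversely, for all $k\ge1$, $T\ge2$, $\eta\in[0,1]$ and $\gamma\in(0,1]$, there is a network of $k$ unit-size storage units with initial charge $\eta$ and decay factor $\gamma$ on which every online algorithm has ratio at least $\gamma/(\xi+1/k)$, even for uniform utilities.*

For equal units and uniform utilities, with $\gamma\ge1/2$ and $\xi\ge1/k$, the optimal worst-case ratio therefore lies between $1/(4\xi)$ and $(2+4H_k)/\xi$. In the daily market regime of [9], where $T=24$ and $\gamma\ge0.9$, a full start gives $1/\xi<13$.

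Missing charge can also be paid for additively.

▶ **Theorem 5.** *For OESMP with uniform utilities, any initial charge and any decay factors, there is a deterministic online algorithm with*

$$\mathsf{ALG}\ \ge\ \frac{\mathsf{OPT}}{2+4\Lambda}-\sum_r(L_r-y_r^0)-T\sum_r(1-\gamma_r)L_r .$$

Without decay, an empty start thus costs only an additive term equal to the total storage capacity. In this sense the lower bound of [9] is a start-up effect. In contrast, decay and unannounced changes to the lines are lasting obstacles (Appendix A). Part (b) below adapts the adversary of Bunn and Ostrovsky [6] to our model.

▶ **Theorem 6.** *Consider OESMP with uniform utilities and $k$ unit-size storage units that start full. Allow any additive constant that is independent of $T$.*

*(a) For any fixed decay factor $\gamma\in(0,1)$, the competitive ratio is at least $\gamma k/2$.*

*(b) Without decay, if line capacities are revealed online, the competitive ratio is at least $k$.*

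All our lower bounds hold for randomized algorithms. We do not know whether the factor $\Lambda$ in Theorem 1 can be replaced by a constant. Our results do not cover charging inefficiencies, or DC power flow on networks with cycles.

## 2 Notations and Preliminaries

We use the network flow model of [9], with the initial charge made explicit.

### Storage Management Problem

The network is a directed graph $G=(V,E)$, and time runs over steps $1,\dots,T$. Line $e$ has capacity $C_e^t$ at step $t$. In [9] this capacity does not depend on $t$. Each node $r$ in a set $R\subseteq V$ of size $k\geq 1$ has a storage unit with capacity $L_r>0$, decay factor $\gamma_r\in(0,1]$ and initial charge $y_r^0\in[0,L_r]$. Ramping limits can be modeled by additional lines, which does not change $\Lambda$.

In the case of *uniform utilities*, step $t$ reveals a free supply $s_v^t\ge0$ and a demand $d_v^t\ge0$ at each node. A *schedule* specifies

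- line flows $f_e^t\in[0,C_e^t]$,
- accepted supplies $p_v^t\in[0,s_v^t]$ and served demands $q_v^t\in[0,d_v^t]$, and
- storage contents $y_r^t\in[0,L_r]$.

For every node $v$ and step $t$, it must satisfy

$$y_v^t-\gamma_vy_v^{t-1}+\sum_{e\text{ out of }v}f_e^t-\sum_{e\text{ into }v}f_e^t\ \le\ p_v^t-q_v^t, \tag{1}$$

where the storage terms are absent for $v\notin R$. Slack in (1) is discarded energy. We write $|p^t|=\sum_vp_v^t$ and $|q^t|=\sum_vq_v^t$. The objective is to maximize $\sum_t|q^t|$.

In the general case, each demand has a concave utility $W$ on $[0,d]$, with $W(0)=0$ and slopes in $[w_{\min},w_{\max}]$, where $w_{\min}>0$. Each supply is either *renewable*, with cost $Q=0$ on $[0,s]$, or *traditional*, with cost $Q(z)=\alpha z^{\rho_s}$ for $z\ge0$, where $\alpha>0$ and $\rho_s\ge\rho>1$. The objective is total utility minus total cost. The functions are revealed online, while $w_{\min}$, $w_{\max}$ and $\rho$ are known.

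### Competitive Analysis

An online algorithm fixes the variables of step $t$ after seeing the supplies and demands of that step. We write $\mathsf{ALG}$ for its value and $\mathsf{OPT}$ for the best value of a schedule from the same initial charge. The algorithm is *$c$-competitive* if $\mathsf{OPT}\le c\cdot\mathsf{ALG}$ on every input. In Theorems 1–3 it suffices to know an upper bound on the horizon, since an input can be padded with empty steps.

### Flows That Follow a Drop

Let $h_+=\max\{h,0\}$. We say that a variable $x\in[0,c]$ *follows* a real number $h$ if $x=c$ whenever $h>0$ and $x=0$ whenever $h<0$. This is the usual complementary slackness relation of monotone networks [11]. We use three facts about it.

- **(F1)** If $x$ follows $h$, then $xh=ch_+$.
- **(F2)** If $x,x'\in[0,c]$ follow $h,h'$ respectively and $h>h'$, then $x\ge x'$.
- **(F3)** If $x$ follows $h'$, then $xh\ge ch_+-c|h-h'|$ for every $h$.

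For (F2), note that $h>0$ or $h'<0$. For (F3), the function $h\mapsto ch_+-xh$ vanishes at $h'$ and has slopes in $[-c,c]$.

## 3 Full Storage Units

In this section, all storage units start full and do not decay. Section 3.1 presents the algorithm and proves Theorems 1 and 2. Section 3.2 uses it as a black box to prove Theorem 3.

### 3.1 Uniform Utilities

Fix parameters $a,b>0$. The algorithm uses capacity $(a+b)L_r$ at node $r$, all of which is initially full. It divides this capacity into a *gauge* of size $aL_r$ and a *buffer* of size $bL_r$.

Each node has a *level* $u\in[0,1]$, and $1-u$ plays the role of its price. Supplies sit at level $1$, demands sit at level $0$, and energy flows downhill. The gauge is filled in proportion to the level. The buffer is full when the level is expected to fall and empty when it is expected to rise.

#### Planning Algorithm

Suppose the contents $y_r^{t-1}\in[0,(a+b)L_r]$ are given. A *plan at step $t$* covers the steps $\tau=t,\dots,T$ and assumes that no supplies or demands arrive after step $t$. It consists of levels $u_v^\tau\in[0,1]$, line flows $f_e^\tau$, buffer contents $z_r^\tau$, and the amounts $p_v^t$ and $q_v^t$. We set $u_v^{T+1}=1$ and require the following.

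**(P1)** Every flow follows its drop in level:

| Variable | Range | Follows |
|---|---|---|
| $f_e^\tau$, for $e=(v,v')$ | $[0,C_e^\tau]$ | $u_v^\tau-u_{v'}^\tau$ |
| $z_r^\tau$ | $[0,bL_r]$ | $u_r^\tau-u_r^{\tau+1}$ |
| $p_v^t$ | $[0,s_v^t]$ | $1-u_v^t$ |
| $q_v^t$ | $[0,d_v^t]$ | $u_v^t$ |

**(P2)** With $y_r^\tau=aL_ru_r^\tau+z_r^\tau$, and with $p^\tau=q^\tau=0$ for $\tau>t$, constraint (1) holds with equality at every node and every step $\tau\ge t$.

▶ **Lemma 7.** *A plan always exists. One can be found by solving a convex quadratic program of size polynomial in $|V|$, $|E|$ and $T$.*

The proof is a fixed point argument, given in Appendix B.

> **Algorithm 1** Online Algorithm for Uniform Utilities
>
> 1. Let $y_r^0=(a+b)L_r$ for all $r\in R$.
> 2. **for** $t=1,\dots,T$ **do**
> 3. &emsp; Observe $s^t$ and $d^t$, and compute any plan at step $t$ from $y^{t-1}$.
> 4. &emsp; Execute its first step $(f^t,p^t,q^t,y^t)$.
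> 5. **end for**

The contents stay in $[0,(a+b)L_r]$ by construction, so the algorithm is well defined. It discards nothing and starts full. Summing (1) over all nodes and steps therefore gives

$$\sum_t|p^t|\ \le\ \sum_t|q^t|=\mathsf{ALG}. \tag{2}$$

#### Revision of Plans

The *forecast* for step $t\ge2$ is the plan computed at step $t-1$, restricted to steps $t,\dots,T$. The forecast for step $1$ has all levels equal to $1$, all buffers full and no line flows. In both cases the forecast is itself a plan at step $t$, from the same contents $y^{t-1}$, for zero supply and demand. This is where we use that the line capacities are known.

Fix $t$. Let $u$ denote the levels of the new plan and $\hat u$ those of the forecast, and put $\delta_v^\tau=u_v^\tau-\hat u_v^\tau$. The next lemma is the main step of the analysis.

▶ **Lemma 8.** *For every $\lambda>0$,*

$$a\lambda\sum_{r:\ \delta_r^t>\lambda}L_r\le|p^t| \qquad\text{and}\qquad a\lambda\sum_{r:\ \delta_r^t<-\lambda}L_r\le|q^t| .$$

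**Proof.** Consider the time-expanded graph on the vertices $(v,\tau)$ with $t\le\tau\le T+1$. Its arcs are the copies of the lines, carrying $f_e^\tau$, and the buffer arcs from $(r,\tau)$ to $(r,\tau+1)$, carrying $z_r^\tau$. Write $x$ and $\hat x$ for the flow on an arc in the two plans. Let

$$A=\{(v,\tau):\ \delta_v^\tau>\lambda\}.$$

Since $\delta^{T+1}=0$, the set $A$ contains no vertex of step $T+1$.

Subtract the equations (P2) of the forecast from those of the new plan, and sum over $A$. The contents $y^{t-1}$ cancel, so we use the convention $\delta_r^{t-1}=0$. We obtain

$$\sum_{\text{arcs leaving }A}(x-\hat x)-\sum_{\text{arcs entering }A}(x-\hat x)+\sum_{r}aL_r\sum_{\tau:\,(r,\tau)\in A}(\delta_r^\tau-\delta_r^{\tau-1})=\sum_{v:\,(v,t)\in A}(p_v^t-q_v^t). \tag{3}$$

On an arc leaving $A$, the value of $\delta$ is larger at the tail than at the head. The drop on this arc is thus larger in the new plan, and $x\ge\hat x$ by (F2). Likewise, $x\le\hat x$ on an arc entering $A$. The first two terms of (3) together are therefore nonnegative.

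For the third term, fix $r$ and split $\{\tau:(r,\tau)\in A\}$ into maximal intervals. The sum over an interval $[i,j]$ telescopes to $\delta_r^j-\delta_r^{i-1}$.

- If $i>t$, then $\delta_r^j>\lambda\ge\delta_r^{i-1}$, so the sum is positive.
- If $i=t$, the sum equals $\delta_r^j$, which exceeds $\lambda$.

An interval with $i=t$ exists exactly when $\delta_r^t>\lambda$. Hence the left side of (3) is at least $a\lambda\sum_{r:\delta_r^t>\lambda}L_r$. The right side is at most $|p^t|$, which proves the first inequality.

The second inequality follows by exchanging the two plans. This replaces $\delta$ by $-\delta$ and the summand on the right of (3) by $q_v^t-p_v^t$. ◀

▶ **Lemma 9.** *At every step $t$, we have $\sum_rL_r|\delta_r^t|\le\frac{\Lambda}{a}\big(|p^t|+|q^t|\big)$.*

**Proof.** List the units with $\delta_r^t>0$ as $r_1,r_2,\dots$, in nonincreasing order of $\delta_r^t$. Letting $\lambda$ increase to $\delta_{r_i}^t$ in Lemma 8 gives

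$$\delta_{r_i}^t\le\frac{|p^t|}{a\,(L_{r_1}+\dots+L_{r_i})}.$$

Multiplying by $L_{r_i}$ and summing over $i$ bounds the contribution of these units by $\Lambda|p^t|/a$. In the same way, the units with $\delta_r^t<0$ contribute at most $\Lambda|q^t|/a$. ◀

The bounds on $\Lambda$ stated in Section 1 hold because every term in its definition is at most $1$, and the $i$-th term for $i\ge2$ is at most $\ln(S_i/S_{i-1})$, where $S_i=L_{r_1}+\dots+L_{r_i}$.

#### Dual Construction

From now on, $u^t$ and $z^t$ denote the levels and buffer contents executed at step $t$. Also, $\hat u^t$ denotes the levels that had been forecast for that step, so $\delta^t=u^t-\hat u^t$. We set $u^0=u^{T+1}=\hat u^{T+1}=1$ and $z_r^0=bL_r$.

We use the prices $1-u^t$ as a dual solution. Its cost consists of a network part and a storage part:

$$N=\sum_{t=1}^T\Big(\sum_{e=(v,v')}C_e^t\,(u_v^t-u_{v'}^t)_++\sum_vs_v^t(1-u_v^t)+\sum_vd_v^tu_v^t\Big),$$

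$$D=\sum_rL_r\sum_{t=0}^T(u_r^t-u_r^{t+1})_+ .$$

▶ **Lemma 10.** *Let $\mathsf{OPT}$ be the optimum for storage capacities $L_r$. Then $\mathsf{OPT}\le N+D$, and*

$$\mathsf{ALG}=N+\sum_r\sum_{t=0}^T(aL_ru_r^t+z_r^t)(u_r^t-u_r^{t+1}). \tag{4}$$

**Proof.** Take any schedule $(f,p,q,y)$. Multiply (1) by $1-u_v^t\ge0$ and sum over $v$ and $t$. Summing the storage terms by parts, and using $u^0=u^{T+1}=1$, we get

$$\sum_t|q^t|\ \le\ \sum_{t=1}^T\Big(\sum_{e=(v,v')}f_e^t(u_v^t-u_{v'}^t)+\sum_vp_v^t(1-u_v^t)+\sum_vq_v^tu_v^t\Big)+\sum_r\sum_{t=0}^Ty_r^t(u_r^t-u_r^{t+1}).$$

For an optimal schedule, the capacity constraints bound the right side by $N+D$. For the algorithm's schedule the inequality is an equality, since nothing is discarded. Its first sum equals $N$ by (P1) and (F1), and its contents are $y_r^t=aL_ru_r^t+z_r^t$. ◀

▶ **Lemma 11.** *Algorithm 1 satisfies $N+bD\le(1+2b\Lambda/a)\,\mathsf{ALG}$.*

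**Proof.** We bound the two kinds of storage terms in (4) separately. Since $u_r^0=u_r^{T+1}$, each gauge contributes a nonnegative amount:

$$\sum_{t=0}^Tu_r^t(u_r^t-u_r^{t+1})=\frac12\sum_{t=0}^T(u_r^t-u_r^{t+1})^2\ge0 .$$

For $0\le t\le T$, the buffer content $z_r^t$ follows the forecast drop $u_r^t-\hat u_r^{t+1}$. This differs from the actual drop by $\delta_r^{t+1}$, so (F3) gives

$$z_r^t(u_r^t-u_r^{t+1})\ \ge\ bL_r(u_r^t-u_r^{t+1})_+-bL_r|\delta_r^{t+1}| .$$

We substitute both bounds into (4), noting that $\delta^{T+1}=0$, and then apply Lemma 9 and (2):

$$\mathsf{ALG}\ \ge\ N+bD-\frac{b\Lambda}{a}\sum_{t=1}^T\big(|p^t|+|q^t|\big)\ \ge\ N+bD-\frac{2b\Lambda}{a}\,\mathsf{ALG}.$$

Rearranging proves the lemma. ◀

We can now prove the first two theorems.

**Proof of Theorem 1.** Take $a=b=1/2$, so that the algorithm uses capacity $L_r$. By Lemmas 10 and 11,

$$\mathsf{OPT}\le N+D\le2(N+bD)\le(2+4\Lambda)\,\mathsf{ALG}.$$ ◀

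**Proof of Theorem 2.** Take $b=1$ and $a=2\Lambda/\varepsilon$. The same lemmas give $\mathsf{OPT}\le N+D\le(1+\varepsilon)\,\mathsf{ALG}$. ◀

### 3.2 Concave Utilities and Convex Costs

We classify by marginal value, as is done for private storage in [9]. Production costs are then controlled by (2), which says that the algorithm never buys more than it delivers.

For a price $\theta>0$, define an instance $I_\theta$ with uniform utilities as follows.

- Each demand becomes $d(\theta)=\sup\{y\in[0,d]:W'(y)\ge\theta\}$, with $\sup\emptyset=0$.
- Each traditional supply becomes a free supply $s(\theta)=(\theta/(\alpha\rho_s))^{1/(\rho_s-1)}$. This is the amount available at marginal cost at most $\theta$.
- Each renewable supply keeps its size, $s(\theta)=s$.

Let $\mathsf{OPT}_\theta$ be the optimum of $I_\theta$.

▶ **Lemma 12.** $\mathsf{OPT}\le\int_0^\infty\mathsf{OPT}_\theta\,d\theta$.

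**Proof.** Decompose a schedule for the original instance into paths in the time-expanded graph. First remove flow along paths until each served amount $q$ has fallen to $\min\{q,d(\theta)\}$. Then remove flow until each accepted amount is at most $s(\theta)$. Initial charge that is no longer used is discarded. The result is a schedule for $I_\theta$, so

$$\mathsf{OPT}_\theta\ \ge\ \sum_{\text{demands}}\min\{q,d(\theta)\}-\sum_{\text{supplies}}(p-s(\theta))_+ .$$

Now integrate over $\theta$, using $\int_0^\infty\min\{q,d(\theta)\}\,d\theta=W(q)$ and $\int_0^\infty(p-s(\theta))_+\,d\theta=Q(p)$. ◀

**Proof of Theorem 3.** If all supplies are renewable, read $\rho=\infty$. Let $\beta=2^{\min\{1,\rho-1\}}$ and $J=\lfloor\log_\beta\Delta_w\rfloor$, and put $\theta_j=w_{\min}\beta^j$ for $0\le j\le J$. There are three ranges of $\theta$.

- For $\theta>w_{\max}$, we have $\mathsf{OPT}_\theta=0$.
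- For $\theta\le\theta_0$, the instance $I_\theta$ has the same demands as $I_{\theta_0}$ and no larger supplies. Hence $\mathsf{OPT}_\theta\le\mathsf{OPT}_{\theta_0}$.
- For $\theta\in[\theta_j,\beta\theta_j]$, we have $d(\theta)\le d(\theta_j)$ and $s(\theta)\le2s(\theta_j)$. Halving a schedule shows that $\mathsf{OPT}_\theta\le2\,\mathsf{OPT}_{\theta_j}$.

Lemma 12 therefore gives

$$\mathsf{OPT}\le\sum_{j=0}^J\omega_j\theta_j\,\mathsf{OPT}_{\theta_j},\qquad\text{where }\ \omega_0=1+2(\beta-1)\ \text{ and }\ \omega_j=2(\beta-1)\ \text{ for }j\ge1 .$$

Since $\beta-1\le\log_2\beta\le1$, the total weight satisfies $Z:=\sum_j\omega_j\le3+2\log_2\Delta_w$.

Run the algorithm of Theorem 1 on each $I_{\theta_j}$. Let $X_j$ be its schedule and $\mathsf{ALG}_j$ the amount it serves. We have $W(q)\ge\theta_jq$ for $q\le d(\theta_j)$, and $Q(p)\le\theta_jp/\rho$ for $p\le s(\theta_j)$. By (2), the value of $X_j$ in the original objective is thus at least $(1-1/\rho)\,\theta_j\,\mathsf{ALG}_j$.

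We execute the convex combination $\sum_j(\omega_j/Z)X_j$, which is feasible and can be computed online. The objective is concave, so

$$\mathsf{ALG}\ \ge\ \frac{1-1/\rho}{Z}\sum_j\omega_j\theta_j\,\mathsf{ALG}_j\ \ge\ \frac{1-1/\rho}{Z\,(2+4\Lambda)}\,\mathsf{OPT}.$$ ◀

## 4 Partially Charged Storage Units

We now allow any initial charge and any decay factors. The *ideal instance* has the same supplies and demands, but starts full and has no decay. Passing to it can only decrease the left side of (1), so its optimum is at least $\mathsf{OPT}$. It therefore suffices to simulate an algorithm on the ideal instance and to imitate its schedule online. We denote the simulated schedule by $(\bar f,\bar p,\bar q,\bar y)$, where $\bar y_r^0=L_r$.

**Proof of Theorem 4.** For the upper bound, use the flows $\xi\bar f$, $\xi\bar p$ and $\xi\bar q$, and the contents

$$y_r^t=\gamma_r^t\,y_r^0-\xi\,(L_r-\bar y_r^t).$$

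This formula is consistent at $t=0$, and the definition of $\xi$ gives $0\le y_r^t\le L_r$. Moreover,

$$y_r^t-\gamma_ry_r^{t-1}=\xi\gamma_r(L_r-\bar y_r^{t-1})-\xi(L_r-\bar y_r^t)\le\xi(\bar y_r^t-\bar y_r^{t-1}),$$

so (1) holds. The objective is concave in $(p,q)$ and vanishes at zero. Hence we obtain at least $\xi$ times the simulated value.

For the lower bound, we use the star of [9]. A center without storage has a line of capacity $1$ to each of $k$ storage leaves. One unit of supply appears at the center at step $T-1$. One unit of demand appears at a uniformly random leaf at step $T$.

After step $T-1$, any algorithm holds at most $k\eta\gamma^{T-1}+1$ in total. It therefore serves at most $\gamma(\eta\gamma^{T-1}+1/k)\le\xi+1/k$ in expectation. The optimum fills the correct leaf and serves $\gamma$. ◀

**Proof of Theorem 5.** Simulate the algorithm of Theorem 1, maintaining the invariant $y^t\le\bar y^t$. Step $t$ of the simulation is a flow from the sources $\bar p_v^t$ and $\bar y_r^{t-1}$ to the sinks $\bar q_v^t$ and $\bar y_r^t$. Decompose it into paths, ignoring cycles. Multiply each path that starts at the source $\bar y_r^{t-1}$ by $\gamma_ry_r^{t-1}/\bar y_r^{t-1}\le1$, and execute the result. This is feasible and preserves the invariant.

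The flow missing at the sinks equals the flow missing at the sources. Thus

$$|\bar q^t|-|q^t|+\sum_r(\bar y_r^t-y_r^t)=\sum_r(\bar y_r^{t-1}-\gamma_ry_r^{t-1})\le\sum_r(\bar y_r^{t-1}-y_r^{t-1})+\sum_r(1-\gamma_r)L_r .$$

Summing over $t$, we serve at most $\sum_r(L_r-y_r^0)+T\sum_r(1-\gamma_r)L_r$ less than the simulation. The claim follows from Theorem 1. ◀

## A Hardness of Decay and of Unannounced Capacities

The constraints and the uniform objective are linear. A randomized algorithm facing an oblivious adversary can therefore be replaced by its expected schedule, and it suffices to consider deterministic algorithms.

**Proof of Theorem 6(a).** Choose $\ell\ge2$ with $\gamma^\ell\le1/k$. Repeat the star instance from the proof of Theorem 4 in independent rounds of $\ell$ steps. Each leaf starts a round with at most one unit. The algorithm thus serves at most $\gamma^\ell+1/k\le2/k$ per round in expectation, while the optimum serves at least $\gamma$. Letting the number of rounds grow proves the claim. ◀

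**Proof of Theorem 6(b).** The network is the complete directed graph on $k$ storage nodes, and lines have capacity $0$ unless stated otherwise. The adversary keeps the nodes in positions $1,\dots,k$ and plays $M$ rounds of $k+1$ steps each.

- In step $1$, one unit of supply appears at position $1$.
- In step $i+1$, for $1\le i<k$, both lines between positions $i$ and $i+1$ have capacity $1$. Afterwards, the adversary exchanges the two positions if necessary, so that the algorithm holds at least as much at position $i$ as at position $i+1$.
- In step $k+1$, one unit of demand appears at position $k$.

The optimum knows the exchanges. It fills position $1$, and in step $i+1$ it fills the node that will occupy position $i+1$. Hence $\mathsf{OPT}\ge M$.

Within a round, let $x_i$ be the algorithm's content at position $i$ just before step $i+1$, and let $x_{k+1}=0$. Fix $i<k$ and consider the total content at positions greater than $i$. After step $i+1$ and its exchange, position $i$ holds at least $x_{i+1}$, so this step changes the total by at most $x_i-x_{i+1}$. No other step increases the total, and serving a demand reduces it by the amount served. The total is initially less than $k$, so

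$$\mathsf{ALG}\le k+\sum_{\text{rounds}}(x_i-x_{i+1}).$$

This inequality also holds for $i=k$, since a round serves at most $x_k$. Summing over $i$ and using $x_1\le1$ gives $\mathsf{ALG}\le k+M/k$. Letting $M$ grow proves the claim. ◀

## B Missing Materials from Section 3

**Proof of Lemma 7.** Temporarily let the levels $u_v^\tau$, for $t\le\tau\le T$, range over $[-1,2]$. Let $\zeta$ be the vector of these levels and all the flow variables in (P1). It ranges over a compact box $K$.

Define an affine map $F$ as follows. Its coordinate for a flow variable is minus the corresponding drop in (P1). Its coordinate for $u_v^\tau$ is the imbalance

$$g_v^\tau=y_v^\tau-y_v^{\tau-1}+\sum_{e\text{ out of }v}f_e^\tau-\sum_{e\text{ into }v}f_e^\tau-p_v^\tau+q_v^\tau ,$$

with $y$ as in (P2). By Brouwer's theorem, the map $\zeta\mapsto\operatorname{proj}_K(\zeta-F(\zeta))$ has a fixed point. At this point, a variable with a positive coordinate of $F$ is at its lower bound, and one with a negative coordinate is at its upper bound. Thus every flow follows its drop. Also, $g_v^\tau>0$ only if $u_v^\tau=-1$, and $g_v^\tau<0$ only if $u_v^\tau=2$. We show that $g=0$ and that the storage nodes have levels in $[0,1]$.

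*Levels below zero.* Let $A^-=\{(v,\tau):u_v^\tau<0\}$, so that $g\ge0$ on $A^-$. Lines leaving $A^-$ and demands in $A^-$ have negative drops and carry nothing. Lines, supplies and demands therefore contribute at most $0$ to the sum of $g$ over $A^-$.

Consider a maximal interval $[i,j]$ of steps at which a storage node $r$ lies in $A^-$. It contributes $y_r^j-y_r^{i-1}$ to the sum. We have $u_r^j<0\le u_r^{j+1}$, so $z_r^j=0$ and $y_r^j<0$. On the other hand, $y_r^{i-1}\ge0$, by assumption if $i=t$ and because $u_r^{i-1}\ge0$ otherwise. The contribution is thus negative. Since $g\ge0$ on $A^-$, no such interval exists, and $g=0$ on $A^-$.

*Levels above one.* Let $A^+=\{(v,\tau):u_v^\tau>1\}$, so that $g\le0$ on $A^+$. Lines entering $A^+$ and supplies in $A^+$ carry nothing. Lines, supplies and demands therefore contribute at least $0$ to the sum of $g$ over $A^+$.

For a maximal interval $[i,j]$ of a storage node $r$ in $A^+$, we have $u_r^j>1\ge u_r^{j+1}$. So $z_r^j=bL_r$, and $y_r^j>(a+b)L_r\ge y_r^{i-1}$. The contribution of the interval is positive. Again no such interval exists, and $g=0$ on $A^+$.

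Outside $A^-\cup A^+$ the levels are interior to $[-1,2]$, so $g=0$ there too. Finally, truncate all levels to $[0,1]$. This does not affect the storage nodes, so (P2) holds. A drop that is nonzero after truncation had the same sign before, so (P1) holds as well. We have constructed a plan.

*Computation.* Let $B$ be the linear part of $F$. In the quadratic form $\zeta^{\mathsf T}B\zeta$, all products of a flow and a level cancel. With the convention $u_r^{t-1}=0$, what remains is

$$\sum_raL_r\sum_{\tau=t}^Tu_r^\tau(u_r^\tau-u_r^{\tau-1})=\frac a2\sum_rL_r\Big((u_r^T)^2+\sum_{\tau=t}^T(u_r^\tau-u_r^{\tau-1})^2\Big)\ge0 .$$

Shift the box to $K=\{0\le\zeta\le c\}$. The fixed points are then the vectors $\zeta$ for which, for some $\mu$, the pair $(\zeta,\mu)$ attains the value $0$ in the program

$$\min\ \ \zeta^{\mathsf T}F(\zeta)+c^{\mathsf T}\mu\qquad\text{subject to}\qquad 0\le\zeta\le c,\quad\mu\ge0,\quad F(\zeta)+\mu\ge0 .$$

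Indeed, the objective equals $\zeta^{\mathsf T}(F(\zeta)+\mu)+\mu^{\mathsf T}(c-\zeta)$. This is nonnegative on the feasible set and vanishes exactly when the complementarity conditions hold. The objective is convex because $\zeta^{\mathsf T}B\zeta\ge0$. For rational data, such a program can be solved in polynomial time [10]. ◀
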